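# Camera Locations from Noiseless Directions among Uniform Outliers: Beyond Triangles, Down to the Low-Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many pairwise directions can be corrupted before camera locations can no longer be estimated efficiently. We use the uniform corruption model: there are $n$ Gaussian locations, each pair is measured with probability $p$, and each measurement is replaced by a uniformly random direction with probability $q$. Guarantees based on consistent triangles need $p(1-q)$ to exceed $n^{-1/2}$. We give a polynomial-time algorithm that needs only $p(1-q)\ge n^{-2/3+\varepsilon}$, for any fixed $\varepsilon>0$. If the clean directions are noiseless, then with high probability it finds every corrupted direction and recovers all locations exactly, up to translation and scale. It also tolerates sufficiently small inverse-polynomial noise. Conversely, suppose that $q\ge 1/2$, $p(1-q)\le n^{-2/3-\varepsilon}$ and $np(1-q)^2\le n^{-\varepsilon}$, with $0<\varepsilon\le1/3$. Then every statistic of coordinate degree at most $n^{\varepsilon/12}$ has vanishing correlation with the true direction between two cameras. Together with an elementary averaging estimator, these results give the exponents of the low-degree threshold of the noiseless model.

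## 1. Introduction

A global Structure from Motion pipeline estimates camera locations from the directions between pairs of cameras. Many of these directions are wrong because they come from false keypoint matches. Shi and Lerman [1] proposed to detect them with the All-About-that-Base (AAB) statistic, which measures how far a direction is from closing the triangles that contain it.

Triangles have a natural limit. If each pair of cameras carries a clean direction with probability $\rho$, then a clean edge lies in about $n\rho^2$ clean triangles. For $\rho\ll n^{-1/2}$, most clean edges lie in none. This paper asks whether that limit belongs to triangles or to the problem. We answer the question for the model of [1] when the clean directions are noiseless.

### 1.1 Previous Works

The convex programs LUD [2] and ShapeFit [3] recover Gaussian locations in $\mathbb R^3$ exactly under adversarial corruption [3, 4]. These guarantees allow a vanishing fraction of corrupted edges. The 1DSfM method [5] removes outliers through one-dimensional projections and is heuristic.

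The guarantee in [1] separates the expected AAB statistics of clean edges from those of most corrupted edges. It assumes that $n\rho^2\gtrsim\log n$ and that the corruption probability and noise level are $O(1/\sqrt{\log n})$. Li, Shi and Lerman [6] proved exact separation for a truncated and reweighted AAB statistic, under adversarial corruption of the same order. Chen, Wang and Shi [7] repair directions using triangles together with keypoint correspondences. On dense graphs they allow a clean fraction of order $\sqrt{\log n/n}$. All of these guarantees require $\rho$ to be at least of order $n^{-1/2}$.

In group synchronization, one improves on triangles [8] by using longer cycles [9]. This does not carry over to directions, since a cycle of four or more generic directions in $\mathbb R^3$ is constrained only by inequalities. The graphs that do impose equations are described by parallel rigidity [10].

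Coordinate degree is a standard model for average-case lower bounds [11]. Kunisky [12] applied it to testing in synchronization over finite groups. Low-degree bounds for estimation were developed by Schramm and Wein [13] and by Sohn and Wein [14]. From [14] we take the idea of expanding an estimator orthogonally in the hidden independent variables.

### 1.2 Contribution of This Work

We prove two theorems for the uniform corruption model, where $\rho=p(1-q)$.

1. **Recovery below the triangle threshold** (Theorem 4.1). If $\rho\ge n^{-2/3+\varepsilon}$ and the noise is at most $n^{-C(\varepsilon)}$, an algorithm with running time $n^{O(1/\varepsilon)}$ classifies all edges and estimates all locations with high probability. Without noise the recovery is exact.
2. **A matching barrier** (Theorem 5.1). If $q\ge1/2$, $\rho\le n^{-2/3-\varepsilon}$ and $np(1-q)^2\le n^{-\varepsilon}$, with $\varepsilon\le 1/3$, then sums of arbitrary functions of $n^{\varepsilon/12}$ measurements have vanishing correlation with the true direction between two cameras. The third condition follows from the second when $p\ge n^{-1/3}$.

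Thus, on dense graphs without noise, the low-degree threshold for the clean fraction is $n^{-2/3}$. Exhaustive search still finds almost all directions, up to sign, when $n\rho\gg\log n$, so the barrier is not information-theoretic. Section 6 gives the phase diagram for all polynomial scalings of $p$ and $1-q$.

The main difficulty in the lower bound is that the law of clean directions is singular with respect to that of outliers. The usual second moments of likelihood ratios are therefore infinite. We instead split every subgraph into layers of decreasing density and bound a fractional moment on each layer.

The algorithm establishes a threshold and is not meant for practical use: its running time has a large exponent and its noise tolerance is small. The lower bound concerns a class of statistics, not all polynomial-time algorithms. We report no experiments.

## 2. Setting for Camera Location Estimation

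We use the model $\mathrm{UC}(n,p,q,\sigma)$ of [1], with $0<p\le1$ and $0<q<1$. The locations $t_1,\dots,t_n$ are i.i.d. $N(0,I_3)$, and the true directions are
$$\gamma^*_{ij}=\frac{t_i-t_j}{\|t_i-t_j\|}.$$
Let $U$ denote the uniform probability measure on $S^2$, or on a product of spheres. Independently of the locations and of the other pairs, each pair $i<j$ is of one of three types.

- With probability $1-p$ it is not measured, and we write $\gamma_{ij}=\bot$.
- With probability $pq$ it is *corrupted*, and $\gamma_{ij}\sim U$.
- With probability $\rho=p(1-q)$ it is *clean*, and $\gamma_{ij}$ is the normalization of $\gamma^*_{ij}+\sigma\epsilon_{ij}$, where $\epsilon_{ij}\sim U$.

We set $\gamma_{ji}=-\gamma_{ij}$. The sets of measured, clean and corrupted pairs are $E$, $E_g$ and $E_b$. A clean edge satisfies $\|\gamma_{ij}-\gamma^*_{ij}\|\le2\sigma$. The goal is to recover $E_g$, and the locations up to translation and scale.

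A statistic has **coordinate degree at most $D$** if it is a sum of square-integrable Borel functions, each depending on at most $D$ of the variables $\gamma_{ij}$. There is no restriction on the form or number of these functions. For example, the sum of the AAB inconsistencies over all triangles at an edge has coordinate degree at most 3. A polynomial of degree $d$ in all such sums has coordinate degree at most $3d$. Convex programs and iteratively reweighted AAB are not literally in this class for small $D$.

## 3. Diamond Statistics for Direction Recovery

Section 3.1 defines our replacement for the triangle inconsistency. Section 3.2 gives the algorithm and its cost.

### 3.1 Diamond Inconsistency and Formula

For a third camera $u$, the direction $\gamma^*_{ij}$ lies on the arc between $\gamma^*_{iu}$ and $\gamma^*_{uj}$. This arc is the cycle-consistency region of [1]. A fourth camera $u'$ gives a second arc, and the two arcs cross at $\gamma^*_{ij}$. So four clean measurements produce the direction of a pair that was missing or corrupted.

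We iterate this operation without first deciding which inputs are clean. Heuristically, one step changes the density of pairs that have a correct candidate from $\rho$ to $n^2\rho^4$. This is an increase precisely when $\rho>n^{-2/3}$.

The iteration is described by the hierarchical diamond graphs of statistical physics [15]. A *diamond of depth 0* with poles $(i,j)$ is the directed edge $ij$. A *diamond of depth $k$* with poles $(i,j)$ has two middle vertices $u,u'$ and four otherwise disjoint diamonds of depth $k-1$, with poles $(i,u)$, $(u,j)$, $(i,u')$ and $(u',j)$. The first two form one *branch* and the last two form the other. The numbers of edges and of inner (non-pole) vertices are
$$e_k=4^k,\qquad v_k=\tfrac23(4^k-1).$$
For $k\ge1$ put
$$\kappa_k=\frac{e_k}{v_k}=\frac32+\frac1{v_k},\qquad\text{so that}\qquad \frac1{\kappa_k}=\frac23\,(1-4^{-k}).$$

Given a vector on each edge of a diamond $\mathcal D$, we define vectors $P(\mathcal D)$ and $\Gamma(\mathcal D)$. At depth 0, both equal the edge vector. At larger depth, with superscripts naming the four subdiamonds,
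$$P=(P^{iu}\times P^{uj})\times(P^{iu'}\times P^{u'j}),\qquad \Gamma=\pm P/\|P\|. \tag{1}$$
The sign is chosen so that $\langle\Gamma,\Gamma^{iu}+\Gamma^{uj}\rangle>0$. If this does not define $\Gamma$, we take a fixed unit vector. The map $P$ is linear in each edge vector, and $\|P\|$ is at most the product of their norms.

The **diamond inconsistency** of two diamonds with the same poles is
$$I(\mathcal D,\mathcal D')=\|P(\mathcal D)\times P(\mathcal D')\|.$$

### 3.2 The Algorithm

For each pair $i<j$, fix in advance $2v_k$ disjoint groups of $n'=\lfloor (n-2)/(2v_k)\rfloor$ other cameras. Assign the first $v_k$ groups to the inner vertices of a diamond of depth $k$ with poles $(i,j)$. A *left diamond* is a choice of one camera from each of these groups such that all $e_k$ edges are measured. *Right diamonds* are defined in the same way from the other groups.

> **Algorithm 1.** Input: $\{\gamma_{ij}\}_{ij\in E}$ and a depth $k\ge1$.
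>
> 1. For each $i<j$, find a left diamond $\mathcal D$ and a right diamond $\mathcal D'$ that minimize $I(\mathcal D,\mathcal D')$. Set $\hat\gamma_{ij}=-\hat\gamma_{ji}=\Gamma(\mathcal D)$. Report failure if no such pair exists.
> 2. Set $\hat E_g=\{ij\in E:\|\gamma_{ij}-\hat\gamma_{ij}\|\le n^{-2}\}$.
> 3. Set $\hat t_1=0$, $\hat t_2=\hat\gamma_{21}$, and $\hat t_i=\dfrac{\|\hat\gamma_{12}\times\hat\gamma_{i2}\|}{\|\hat\gamma_{i1}\times\hat\gamma_{i2}\|}\,\hat\gamma_{i1}$ for $i\ge3$.

The algorithm uses $O_k(n^{2v_k+2})$ arithmetic operations. It does not need to know $p$, $q$ or $\sigma$.

## 4. Theoretical Guarantees for Recovery

**Theorem 4.1.** *For every $k\ge1$ there is a constant $C_k$ with the following property. Let the data follow $\mathrm{UC}(n,p,q,\sigma)$ with*
$$n\rho^{\kappa_k}\ge C_k\log n\qquad\text{and}\qquad \sigma\le n^{-C_k}.$$
*Then with probability $1-O_k(n^{-2})$, Algorithm 1 returns $\hat E_g=E_g$, and for all $i\ne j$,*
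$$\|\hat\gamma_{ij}-\gamma^*_{ij}\|\le n^{C_k-1}\sigma,\qquad \Big\|\hat t_i-\frac{t_i-t_1}{\|t_1-t_2\|}\Big\|\le n^{C_k-1}\sigma .$$

Depth 1 gives the triangle condition $n\rho^2\gtrsim\log n$. Depths 2 and 3 reach $\rho=n^{-5/8}$ and $\rho=n^{-21/32}$, up to logarithmic factors. If $\rho\ge n^{-2/3+\varepsilon}$, the smallest $k\ge1$ with $4^{-k}\le\varepsilon$ satisfies the density condition for large $n$, and the running time is $n^{O(1/\varepsilon)}$.

The proof uses only that each measurement is within $2\sigma$ of its noiseless value. Hence $O_k(\log n)$ bits of each measurement suffice to identify $E_g$.

### 4.1 Proof of Theorem 4.1

Section 4.1.1 states two lemmas about diamonds. Section 4.1.2 deduces the theorem from two events, whose probabilities are estimated in Sections 4.1.3 and 4.1.4. We may assume that $n$ is large in terms of $k$.

#### 4.1.1 Preliminaries

Both lemmas are proved in Appendix A.1.

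**Lemma 4.2.** *Place the vertices of a diamond with poles $(i,j)$, and one further vertex $z$, in general position: any four or fewer of the points are affinely independent. Give each edge $uw$ the vector $t_u-t_w$.*

*(a) $P$ is a nonzero multiple of $t_i-t_j$.*

*(b) For any edge, changing only the vector on that edge can make $P\notin\operatorname{span}\{t_i-t_j,\,t_z-t_j\}$.*

**Lemma 4.3.** *Let $S$ be a set of inner vertices of a diamond of depth $k\ge1$. The number $e(S)$ of edges induced by $S$ and the two poles is at most $\kappa_k|S|$.*

#### 4.1.2 The Main Part of the Proof

Put $m=2e_k$ and $\eta=n^{-m(2v_k+5)}$. Take $C_k\ge4m(2v_k+5)$, so that $\sigma\le\eta^4$. Let $P^\circ$ and $I^\circ$ be the values of $P$ and $I$ after the noise is removed from the clean edges. Call a diamond *clean* if all its edges are clean. We show below that each of the following events has probability $1-O_k(n^{-2})$.

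- **(E1)** Every pair has a clean left diamond and a clean right diamond.
- **(E2)** $I^\circ(\mathcal D,\mathcal D')\ge\eta$ for every left and right diamond with the same poles that are not both clean. Also, $\|P^\circ(\mathcal D)\|\ge\eta$ for every clean left diamond, and $\|\gamma^*_{i1}\times\gamma^*_{i2}\|\ge\eta$ for all $i\ge3$.

Assume both. Changing one edge vector at a time gives $\|P-P^\circ\|\le m\sigma$ and $|I-I^\circ|\le2m\sigma$. By Lemma 4.2(a), two clean diamonds have $I\le2m\sigma$. Any other pair has $I\ge\eta-2m\sigma>2m\sigma$. So the minimizer in Step 1 consists of clean diamonds.

Consider the chosen left diamond. By (1) and (E2), each of its subdiamonds, at every depth, has $\|P^\circ\|\ge\eta$. Its vector $\Gamma$ is therefore within $2m\sigma/\eta$ of its true pole direction, up to sign.

To determine the sign, take a subdiamond with poles $(i,j)$ and middle vertex $u$, and write $a=\gamma^*_{iu}$ and $b=\gamma^*_{uj}$. Formula (1) gives $\|a\times b\|\ge\eta$. Hence
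$$\langle\gamma^*_{ij},a+b\rangle=\frac{\|t_i-t_u\|+\|t_u-t_j\|}{\|t_i-t_j\|}\,\big(1+\langle a,b\rangle\big)\ge\frac{\|a\times b\|^2}{2}\ge\frac{\eta^2}2 .$$
If the signs at smaller depth are correct, the error in this inner product is at most $8m\sigma/\eta<\eta^2/2$. By induction all signs are correct, and $\|\hat\gamma_{ij}-\gamma^*_{ij}\|\le2m\sigma/\eta$.

With the true directions, Step 3 returns $(t_i-t_1)/\|t_1-t_2\|$ by the law of sines. Its denominators are then at least $\eta$, so the location error is $O_k(\sigma/\eta^3)$. Both errors are at most $n^{C_k-1}\sigma$.

Every clean edge passes Step 2. A corrupted direction is within $2n^{-2}$ of the true one with probability $n^{-4}$. So with probability $1-O(n^{-2})$ no corrupted edge passes. This proves the theorem, given (E1) and (E2).

#### 4.1.3 Proof of (E1)

Fix a pair, and let $X$ count its clean left diamonds. Then $\mathbb EX=(n')^{v_k}\rho^{e_k}$. Let $\bar\Delta$ be the sum, over ordered pairs of placements that share an edge, of the probability that both are clean. Equal placements are included. Grouping by the set $S$ of inner vertices where they agree, and using Lemma 4.3,
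$$\frac{\bar\Delta}{(\mathbb EX)^2}\le\sum_{S\ne\emptyset}(n')^{-|S|}\rho^{-e(S)}\le\frac{2^{v_k}}{n'\rho^{\kappa_k}} . \tag{2}$$
Janson's inequality [16] states that $\Pr(X=0)\le\exp(-(\mathbb EX)^2/\bar\Delta)$. This is at most $n^{-4}$ when $C_k$ is large. A union bound over pairs and sides gives (E1).

#### 4.1.4 Proof of (E2)

Write each potential outlier as $g_e/\|g_e\|$, with independent standard Gaussian vectors $g_e$. Fix a placement of two diamonds with common poles, and a nonempty subset $B$ of their edges. Evaluate $P(\mathcal D)\times P(\mathcal D')$ with $g_e$ on $B$ and with differences of locations elsewhere.

The result is a vector polynomial of degree at most $m$ in independent standard Gaussian variables. It is not identically zero. To see this, set all $g_e$ but one equal to the true differences. Then apply Lemma 4.2(b) to the diamond containing the remaining edge, and Lemma 4.2(a) to the other diamond. The polynomials $(t_i-t_1)\times(t_i-t_2)$ and $P(\mathcal D)$, evaluated at the true differences, are also nonzero.

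By the Carbery–Wright inequality [17], a nonzero polynomial $Q$ of degree at most $m$ in standard Gaussian variables satisfies $\Pr(|Q|\le x)\le C_Qx^{1/m}$ for $0<x\le1$. Up to renaming variables, our polynomials come from a finite list that depends only on $k$. They have $O_k(n^{2v_k+2})$ placements. So with probability $1-O_k(n^{-2})$, all of them have norm at least $n^{-m(2v_k+4)}$.

With the same probability, all $\|g_e\|$ and $\|t_u-t_w\|$ are at most $n$. By multilinearity, normalizing the edge vectors loses a factor of at most $n^m$. This gives (E2). ∎

## 5. Limits of Low-Degree Statistics

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/3$ and $n\ge n_0(\varepsilon)$. Let the data follow $\mathrm{UC}(n,p,q,\sigma)$ with $q\ge1/2$, any $\sigma\ge0$, and*
$$p(1-q)\le n^{-2/3-\varepsilon},\qquad np(1-q)^2\le n^{-\varepsilon}. \tag{3}$$
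*Let $f$ have variance 1 and coordinate degree at most $n^{\varepsilon/12}$. Then for every Borel function $\phi:\mathbb R^3\times\mathbb R^3\to[-1,1]$,*
$$\operatorname{Cov}\big(f,\phi(t_1,t_2)\big)^2\le Cn^{-\varepsilon/4}. \tag{4}$$
*Moreover,*
$$\operatorname{Corr}\big(f,\mathbf 1\{12\in E_g\}\big)^2\le C\,(n^{-\varepsilon/4}+1-q). \tag{5}$$

By (4), an estimator $\hat\gamma$ whose three coordinates have this degree satisfies $\mathbb E\|\hat\gamma-\gamma^*_{12}\|^2\ge1-3Cn^{-\varepsilon/4}$. The zero vector achieves 1. Inequality (5) is the corresponding statement for recognizing clean edges when $q\to1$.

### 5.1 Proof of Theorem 5.1

Section 5.1.1 makes three reductions and states the analytic lemma. Section 5.1.2 deduces the theorem from inequality (8), which bounds the effect of attaching a graph to cameras with known locations. Section 5.1.3 proves (8).

Put $D=\lfloor n^{\varepsilon/12}\rfloor$, $K=\log n$ and $\alpha=\rho/(pq)$. Since $\alpha\le2(1-q)$, assumption (3) gives
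$$n^{2/3}\rho\le n^{-\varepsilon},\qquad n\rho\alpha\le2n^{-\varepsilon}. \tag{6}$$

#### 5.1.1 Preliminaries

Write $\xi_e=\mathbf 1\{e\in E_g\}$ and $\tilde\xi=(\xi_{12}-\rho)/\sqrt{\rho(1-\rho)}$. It suffices to bound the covariances of $f$ with $\phi$ and $\tilde\xi$ when $\mathbb Ef=0$ and $\mathbb Ef^2\le1$. By truncating its summands and passing to a limit, we may assume that $f$ is bounded.

**Removing the noise.** Noisy data can be generated by applying the noise independently to every measured edge of noiseless data, because the noise preserves $U$. Averaging $f$ over this noise preserves both covariances. It increases neither the coordinate degree nor the second moment. So we assume $\sigma=0$.

**Truncating the locations.** Let $\chi(t)=\min\{1,(K-\|t\|)_+\}$. Accept each camera independently with probability $\chi(t_i)^3$, and let $\mathcal G$ be the event that all are accepted. Then $\Pr(\mathcal G^c)\le n^{-2}$.

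By Cauchy–Schwarz, $|\mathbb E[fx\mathbf 1_{\mathcal G^c}]|\le1/n$ for $x=1,\phi,\tilde\xi$. In the last case we use that $\tilde\xi$ is independent of $\mathcal G$. Conditioning on $\mathcal G$ therefore changes the two covariances by $O(1/n)$, and leaves $\mathbb Ef^2\le2$.

From now on we condition on $\mathcal G$. The locations are then i.i.d. with a density $\psi$ proportional to $\chi(t)^3e^{-\|t\|^2/2}$. This density is rotation invariant and supported in $\|t\|\le K$. For large $n$, the function $\psi^{1/3}$ is at most 1 and is 1-Lipschitz.

**Balanced graphs.** In a multigraph, let $r(J')$ be the size of a largest forest in the edge set $J'$. A multigraph $J$ with $m$ edges and rank $v=r(J)\ge1$ is *balanced* if $v|J'|\le m\,r(J')$ for all $J'\subseteq J$.

Orient $J$ and fix a maximal forest $F$. Given $x\in(\mathbb R^3)^F$ and offsets $c\in(\mathbb R^3)^{J\setminus F}$, define edge vectors as follows. For $e\in F$, let $\Delta_e=x_e$. For $e\notin F$, let $\Delta_e$ be $c_e$ plus the signed sum of $x$ along the path in $F$ that joins the ends of $e$. The next lemma is proved in Appendix A.2.

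**Lemma 5.2.** *Suppose that $J$ is balanced and $\theta:=3v/m-2-\varepsilon\ge0$. There is a Borel function $L:(S^2)^J\to(0,\infty]$ such that, for all offsets $c$ and all Borel $h\ge0$,*
$$\int_{\{0<\|\Delta_e\|<3K\ \forall e\}}h\Big(\Big(\frac{\Delta_e}{\|\Delta_e\|}\Big)_{e\in J}\Big)\,dx\le\int hL\,dU,\qquad \int L^{1+\theta}\,dU\le(C_\varepsilon K^6)^m . \tag{7}$$

#### 5.1.2 The Main Part of the Proof

Let $W_e$ be independent variables with law
$$\nu=\frac{pq\,U+(1-p)\,\delta_\bot}{1-\rho}.$$
We generate the data by taking $\gamma_e=\gamma_e^*$ if $\xi_e=1$, and $\gamma_e=W_e$ otherwise. Note that $\nu\ge pq\,U$.

Let $R$ be a set of cameras. Let $N$ be a set of $m\ge1$ pairs such that every connected component of $N$ meets $R$, and let $v$ be the number of its vertices outside $R$. Section 5.1.3 proves that for every bounded Borel $g$, and all distinct locations $t_R$ of norm at most $K$,
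$$\Big(\rho^m\,\mathbb E[g(\gamma^*_N)\mid t_R]\Big)^2\le n^{-v-\varepsilon m/2}\sum_{A\sqcup H=N}\rho^{|H|}\,\mathbb E\big[g(W_A,\gamma^*_H)^2\mid t_R\big]. \tag{8}$$
We now deduce the theorem from (8).

**An orthogonal expansion.** Let $\nu_e$ be the operator that averages coordinate $e$ against $\nu$. For a set $S$ of pairs, define
$$f_S=\prod_{e\in S}(1-\nu_e)\prod_{e\notin S}\nu_e\,f .$$
Then $f=\sum_Sf_S$, $f_S=0$ for $|S|>D$, and $\nu_ef_S=0$ for $e\in S$. These identities hold at every point, so they apply to the singular law of the true directions.

Writing $\xi_e=\rho+(\xi_e-\rho)$ gives
$$f(\gamma)=\sum_{A\cap H=\emptyset}\ \prod_{e\in A}(1-\xi_e)\prod_{e\in H}(\xi_e-\rho)\,F_{A,H},$$
where
$$F_{A,H}=\sum_{S\supseteq A\cup H}\rho^{|S|-|A|-|H|}f_S(W_A,\gamma^*_{S\setminus A}).$$
The terms of this expansion are orthogonal. If two terms have different sets $A$, integrate $W_e$ for an edge where these sets differ. Otherwise integrate $\xi_e$ for an edge where the sets $H$ differ. Define
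$$a_S^2=\sum_{A\sqcup H=S}\rho^{|H|}\,\mathbb EF_{A,H}^2 .$$
Then $\mathbb Ef^2=\sum_S(1-\rho)^{|S|}a_S^2$. Since $\rho D\le1/2$, we obtain $\sum_Sa_S^2\le4$.

**Restriction to rooted graphs.** Call $S$ *rooted* if $|S|\le D$ and each of its components contains camera 1 or 2. The empty set is rooted. Let $R(S)$ consist of cameras 1 and 2 and the vertices of $S$. For rooted $S$, define a function of the measurements $y_S$ by
$$G_S(y_S)=\sum_{T}\rho^{|T|}\,\mathbb Ef_{S\cup T}(y_S,\gamma^*_T),$$
where $T$ runs over the edge sets with no vertex in $R(S)$. Put
$$b_S^2=\sum_{A\sqcup H=S}\rho^{|H|}\,\mathbb E\,G_S(W_A,\gamma^*_H)^2 .$$
These numbers are finite because $f$ is bounded.

Every superset of $S$ with at most $D$ edges splits uniquely into a rooted set $S'\supseteq S$ and a set $T$ with no vertex in $R(S')$. The locations on $T$ are independent of those on $R(S')$. So for $A\sqcup H=S$,
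$$\mathbb E[F_{A,H}\mid W_A,t_{R(S)}]=G_S(W_A,\gamma^*_H)+\mathcal R_{A,H}, \tag{9}$$
where
$$\mathcal R_{A,H}=\sum_{S'\supsetneq S\text{ rooted}}\rho^{|S'\setminus S|}\,\mathbb E\big[G_{S'}(W_A,\gamma^*_{S'\setminus A})\mid W_A,t_{R(S)}\big].$$
Let $r_S^2=\sum_{A\sqcup H=S}\rho^{|H|}\mathbb E\mathcal R_{A,H}^2$. By (9), Jensen's inequality and the triangle inequality,
$$b_S\le a_S+r_S . \tag{10}$$

**Bounding the remainders.** Apply (8) with $R=R(S)$, $N=S'\setminus S$ and $g=G_{S'}(W_A,\gamma^*_H,\cdot)$. Take expectations, multiply by $\rho^{|H|}$, and sum over $A\sqcup H=S$. The sum on the right of (8) becomes exactly $b_{S'}^2$. The triangle inequality then gives
$$r_S\le\sum_{S'\supsetneq S}w_{S,S'}\,b_{S'},\qquad w_{S,S'}^2=n^{-|R(S')\setminus R(S)|-\varepsilon|S'\setminus S|/2}.$$

We have $|R(S')|\le D+2$. So at most $n^v(D+2)^{2m}$ rooted sets add $m$ edges and $v$ vertices to $S$, and $0\le v\le m$. Therefore
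$$\sum_{S'\supsetneq S}w_{S,S'}^2D^{|S'\setminus S|}\le\sum_{m\ge1}(m+1)\big(D(D+2)^2n^{-\varepsilon/2}\big)^m=O(n^{-\varepsilon/4}).$$
Also $\sum_{S\subseteq S'}D^{-|S'\setminus S|}\le(1+1/D)^D\le3$. By Cauchy–Schwarz,
$$\sum_Sr_S^2\le O(n^{-\varepsilon/4})\sum_S\sum_{S'\supsetneq S}D^{-|S'\setminus S|}\,b_{S'}^2\le O(n^{-\varepsilon/4})\sum_{S}b_{S}^2 ,$$
with all sums over rooted sets. For large $n$, this and (10) imply
$$\sum_Sb_S^2\le16,\qquad\sum_Sr_S^2=O(n^{-\varepsilon/4}). \tag{11}$$

**The two conclusions.** For $S=\emptyset$, identity (9) says that $\mathbb E[f\mid t_1,t_2]$ is at $L^2$ distance $r_\emptyset$ from the constant $G_\emptyset$. Hence $|\operatorname{Cov}(f,\phi)|\le r_\emptyset$, and (4) follows from (11).

For $S=\{12\}$, orthogonality gives $\operatorname{Cov}(f,\tilde\xi)=\sqrt{\rho(1-\rho)}\;\mathbb EF_{\emptyset,S}$. The direction $\gamma^*_{12}$ has law $U$, and $\nu\ge pq\,U$. So (9) gives
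$$|\operatorname{Cov}(f,\tilde\xi)|\le\sqrt\rho\,\Big|\int G_S\,dU\Big|+r_S\le\sqrt\alpha\,b_S+r_S .$$
Together with (11), this proves (5).

#### 5.1.3 Proof of Inequality (8)

Fix $t_R$, and denote the sum on the right of (8) by $\|g\|^2$. We divide the configurations into events and use a different term of $\|g\|^2$ on each event.

**Step 1: Layers.** Merge $R$ into one vertex. Then $N$ is a connected multigraph of rank $v\le m$. Set its loops aside. Repeatedly choose an inclusion-maximal nonempty edge set that maximizes the ratio of edges to rank, and contract it.

Each chosen set is balanced in the current multigraph. By maximality, its contraction creates no loops. The successive ratios do not increase, since otherwise the union of two consecutive sets would have had a larger ratio than the first.

Let $J_0$ consist of the loops and all chosen sets with ratio greater than $3/(2+\varepsilon)$. Call the remaining sets $J_1,\dots,J_\ell$, in order. Let $m_i=|J_i|$, and let $v_i$ be the rank of $J_i$ after the earlier layers are contracted. Then $\sum_i m_i=m$, $\sum_i v_i=v$ and $3v_0\le(2+\varepsilon)m_0$. The numbers $\theta_i=3v_i/m_i-2-\varepsilon$ satisfy
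$$0\le\theta_1\le\dots\le\theta_\ell<1 .$$

**Step 2: Coordinates.** Choose a maximal forest in each contracted layer. Together these forests form a spanning tree. Let $x^i$ list the differences $t_u-t_w$ on the forest edges of layer $i$. The map from the free locations to $x=(x^0,\dots,x^\ell)$ is affine and preserves volume. So $x$ has density $\Psi(x)=\prod_u\psi(t_u)$, where $u$ runs over the $v$ free vertices.

Almost surely, all edge vectors have length in $(0,3K)$. We restrict every integral below accordingly. The edge vectors of layer $i\ge1$ have the form in Lemma 5.2, with offsets determined by $t_R$ and $x^0,\dots,x^{i-1}$. Let $L_i$ be the function that the lemma gives for this layer.

For $0\le j\le\ell$, write $x=(y,z)$ with $y=(x^0,\dots,x^j)$, and let $\Psi_j$ be the density of $y$. We claim that
$$\sup_z\Psi(y,z)^2\le16^v\,\Psi_j(y). \tag{12}$$
Given $y$, the vertices joined to $R$ by $J_0\cup\dots\cup J_j$ are fixed. They contribute a factor of at most 1 to $\Psi$. Every other component, including an isolated vertex, has a fixed shape and a free translation. These translations are a volume-preserving affine image of $z$.

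A component with $s$ vertices contributes a function $\Phi$ of its translation, and $\Phi^{1/3}$ is $s$-Lipschitz. If $\Phi$ has maximum $\Phi_0$, then $\Phi\ge\Phi_0/8$ on a ball of radius $\Phi_0^{1/3}/(2s)$. Hence $\Phi_0^2\le16s^3\int\Phi\le16^s\int\Phi$. Multiplying over the components proves (12).

**Step 3: Splitting the expectation.** For $1\le i\le\ell$ and $0\le j\le\ell$, define functions of the directions by
$$X_i=\alpha^{m_i}L_i,\qquad \Lambda_j=\prod_{i>j}X_i .$$
Let $B_j$ be the set of directions for which $j$ is the first index that minimizes $\Lambda_j$. A minimum is at most any weighted geometric mean. With weights $\theta_{j+1}-\theta_j$, where $\theta_0=0$ and $\theta_{\ell+1}=1$, we get
$$\Lambda_j\le\prod_{i=1}^\ell X_i^{\theta_i}\qquad\text{on }B_j. \tag{13}$$

Fix $j$, and put $H=J_0\cup\dots\cup J_j$, $A=N\setminus H$ and $L_A=\prod_{i>j}L_i$. The directions $\gamma^*_H$ are functions of $y$. Use (12), and then apply the first part of (7) to $x^\ell,\dots,x^{j+1}$ in turn. This gives
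$$\mathbb E\big[(|g|\mathbf 1_{B_j})(\gamma_N^*)\mid t_R\big]\le4^v\iint\Psi_j(y)^{1/2}\,(|g|\mathbf 1_{B_j})(w,\gamma^*_H(y))\,L_A(w)\,dU(w)\,dy .$$
Since $\nu\ge pq\,U$,
$$\iint\Psi_j\,g^2\,dU\,dy\le(pq)^{-|A|}\rho^{-|H|}\|g\|^2=\rho^{-m}\alpha^{|A|}\|g\|^2 .$$
Apply Cauchy–Schwarz, then the identity $\alpha^{|A|}L_A=\Lambda_j$, and then (13):
$$\Big(\rho^m\,\mathbb E\big[(|g|\mathbf 1_{B_j})(\gamma_N^*)\mid t_R\big]\Big)^2\le16^v\rho^m\|g\|^2\iint L_A\prod_{i=1}^\ell X_i^{\theta_i}\,dU\,dy .$$

Each layer $i>j$ contributes $\alpha^{\theta_im_i}\int L_i^{1+\theta_i}dU$ to the last integral. Integrating $x^j,\dots,x^1$ in turn with the first part of (7) gives the same bound for these layers. The variable $x^0$ contributes a volume of at most $(36\pi K^3)^{v_0}$. Now use the second part of (7), and sum over the $\ell+1\le2^m$ events. We obtain
$$\Big(\rho^m\,\mathbb E[g(\gamma_N^*)\mid t_R]\Big)^2\le(C'_\varepsilon K^6)^m\,\rho^{m_0}\prod_{i=1}^\ell(\rho\alpha^{\theta_i})^{m_i}\,\|g\|^2 . \tag{14}$$

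**Step 4: The exponents.** By (6) and $3v_0\le(2+\varepsilon)m_0$, we have $n^{v_0}\rho^{m_0}\le n^{-2\varepsilon m_0/3}$. For $i\ge1$ we have $3v_i=(2+\varepsilon+\theta_i)m_i$, so (6) gives
$$n^{v_i}(\rho\alpha^{\theta_i})^{m_i}=\Big[n^{\varepsilon/3}\,(n^{2/3}\rho)^{1-\theta_i}\,(n\rho\alpha)^{\theta_i}\Big]^{m_i}\le\big(2n^{-2\varepsilon/3}\big)^{m_i}.$$
The coefficient of $\|g\|^2$ in (14) is therefore at most $n^{-v}(2C'_\varepsilon K^6n^{-2\varepsilon/3})^m$. For $n\ge n_0(\varepsilon)$, this is at most $n^{-v-\varepsilon m/2}$ for every $m$. This proves (8) and Theorem 5.1. ∎

## 6. The Phase Diagram

**Corollary 6.1.** *Let $\sigma=0$, $p=\Theta(n^{-a})$ and $1-q=\Theta(n^{-b})$, with fixed $a\ge0$ and $b>0$, and with $p$ and $q$ known.*

1. *If $a+b<2/3$ or $a+2b<1$, then $\gamma^*_{12}$ can be estimated in polynomial time, with error tending to zero in probability. Moreover, some statistic of bounded coordinate degree has correlation bounded away from zero with the first coordinate of $\gamma^*_{12}$.*
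2. *If $a+b>2/3$ and $a+2b>1$, then for some $\delta>0$, every statistic of variance 1 and coordinate degree at most $n^\delta$ has covariance $o(1)$ with every function of $(t_1,t_2)$ bounded by 1.*
3. *If $a+b<1$, then with probability tending to 1, exhaustive search recovers all but $o(n^2)$ of the true directions exactly, up to sign.*

*Proof.* Part 2 is Theorem 5.1.

For Part 1, suppose first that $a+b<2/3$. Theorem 4.1 gives the algorithm, for a suitable fixed $k$. Let $X$ and $X'$ count the clean left and right diamonds with poles $(1,2)$. Sum $\Gamma(\mathcal D)$ over all left and right pairs with $I(\mathcal D,\mathcal D')=0$, and divide by $(\mathbb EX)^2$. This statistic has coordinate degree at most $2e_k$. By Section 4.1.4, it almost surely equals $\gamma^*_{12}XX'/(\mathbb EX)^2$. The counts are independent and identically distributed, and $\operatorname{Var}X\le\bar\Delta=o((\mathbb EX)^2)$ by (2). So the statistic converges to $\gamma^*_{12}$ in $L^2$.

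Suppose next that $a+2b<1$. Let $\mu(t)=\mathbb E\frac{t-T}{\|t-T\|}$, where $T\sim N(0,I_3)$. This is the gradient of the strictly convex radial function $\mathbb E\|t-T\|$. So $\mu$ has a continuous inverse on its open range, which can be computed by bisection in the radius. Put
$$s_i=\frac1{(n-1)\rho}\sum_{j:\,ij\in E}\gamma_{ij}.$$
Given $t_i$, the contributions of different $j$ are independent, with mean $\rho\mu(t_i)$ and second moment $p$. Hence
$$\mathbb E\|s_i-\mu(t_i)\|^2\le\frac1{(n-1)p(1-q)^2}\to0 .$$
Inverting $\mu$ estimates $t_1$ and $t_2$, and so $\gamma^*_{12}$. The statistic $s_1$ has coordinate degree 1. Since $\mathbb E[\gamma^*_{12}\mid t_1]=\mu(t_1)$, the correlation between the first coordinates of $s_1$ and $\gamma^*_{12}$ has a positive limit.

For Part 3 we need only $n\rho/\log n\to\infty$. Find a largest set $E'\subseteq E$ for which there are distinct points $t'_i$ with $t'_i-t'_j\parallel\gamma_{ij}$ on $E'$. If $2|B|>3n$, the realizable directions on an edge set $B$ form a null subset of $(S^2)^B$. So $|E'\cap E_b|\le3n/2$ almost surely. Since $|E'|\ge|E_g|$, it follows that $|E_g\setminus E'|\le3n/2$.

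Define the *closure* of a set of pairs to be all pairs whose linear constraints $(t'_i-t'_j)\times\gamma^*_{ij}=0$ follow from those of the set. Every closure is generated by at most $3n$ pairs. So there are at most $n^{6n}$ closures, and they depend only on the locations.

By Chernoff's bound, a closure that omits at least $100n\log n/\rho$ pairs omits at least $50n\log n$ clean edges, except with probability $n^{-12n}$. By a union bound, with probability tending to 1 the closure of $E'\cap E_g$ omits fewer than $100n\log n/\rho=o(n^2)$ pairs. On every pair in this closure, $t'_i-t'_j\parallel\gamma^*_{ij}$. ∎

## 7. Conclusion

For noiseless directions under uniform corruption, the triangle threshold is not the limit of efficient recovery. Repeated intersection of the AAB arcs recovers all cameras at clean density $n^{-2/3+\varepsilon}$. When $p\ge n^{-1/3}$, statistics of low coordinate degree cannot improve this exponent. On sparser graphs, their threshold is set by $np(1-q)^2$.

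Two questions are left open here. We do not determine how much noise is compatible with a given exponent between $1/2$ and $2/3$. We also do not know whether the exponent $2/3$ can be approached in time $n^{C}$ with $C$ independent of $\varepsilon$, for example by reweighting candidate directions instead of enumerating diamonds.

## Appendix A

### A.1 Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2.* We use induction on the depth. Both claims are clear at depth 0. Write $\Pi_w=\operatorname{span}\{t_i-t_j,t_w-t_j\}$. By general position, the planes $\Pi_u$, $\Pi_{u'}$ and $\Pi_z$ meet pairwise in the line spanned by $t_i-t_j$.

By induction, the two inner cross products in (1) are nonzero normals of $\Pi_u$ and $\Pi_{u'}$. This gives (a).

For (b), we may assume by symmetry that the edge lies in the subdiamond with poles $(i,u)$. Apply the induction hypothesis to it, with $j$ as the further vertex, to make $P^{iu}\notin\Pi_u$. Then $\zeta=P^{iu}\times P^{uj}$ satisfies $\langle\zeta,t_i-t_j\rangle\ne0$. So $\zeta$ is not parallel to the normal of $\Pi_{u'}$, and $P$ is a nonzero vector in $\Pi_{u'}$. Since $P\perp\zeta$, it is not parallel to $t_i-t_j$. Hence $P\notin\Pi_z$. ∎

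*Proof of Lemma 4.3.* Let $d_2(S)=2e(S)-3|S|$. Let $d_1(S)$ be the same quantity when the edges at one specified pole are not counted. We show by induction that $d_1\le0$ and $d_2\le2$, and that $d_2=2$ only if $S$ contains all inner vertices. This is clear at depth 0.

Consider one branch. If its middle vertex is not in $S$, it contributes at most 0 to each of $d_1$ and $d_2$. Otherwise it contributes at most $2+0-3<0$ to $d_1$, and at most $2+2-3=1$ to $d_2$. The value 1 requires $S$ to contain all $v_k/2$ inner vertices of the branch.

This completes the induction. Since the contributions are integers, it also shows that $d_2(S)\le2|S|/v_k$. Thus $e(S)\le(3/2+1/v_k)|S|$. ∎

### A.2 Proof of Lemma 5.2

Let $\beta=m-v$, so that $1-\theta=3\beta/m+\varepsilon$. Let $Z$ be the $\beta\times m$ signed fundamental-cycle matrix of $F$, with columns $z_e$. It is the identity on $J\setminus F$, and the edge vectors satisfy $\sum_ez_e\otimes\Delta_e=c$.

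Let $M(\gamma)$ be the $3\beta\times m$ matrix with columns $z_e\otimes\gamma_e$, and put $V(\gamma)=\det(MM^T)^{1/2}$. We show that
$$L=(C_0K^3)^m/V$$
satisfies (7), for an absolute constant $C_0\ge1$. If $\beta=0$, set $V=1$; the lemma then follows from polar coordinates. So assume $\beta\ge1$.

**Cotrees.** A *cotree* is the complement of a maximal forest. The cotrees are the column bases of $Z$, and each has determinant $\pm1$. We use two theorems of Edmonds [18] for a matroid with rank function $r$ on a set $J$.

- A nonnegative vector $y$ with $y(J)=r(J)$, and $y(J')\le r(J')$ for all $J'$, is a convex combination of indicator vectors of bases.
- There are three disjoint bases if $|J\setminus J'|\ge3(r(J)-r(J'))$ for all $J'$.

Since $J$ is balanced, the first theorem applies to the forest matroid and the constant vector $v/m$. Taking complements gives probabilities $\pi_T$ on cotrees under which every edge has probability $\beta/m\le1/3$.

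Let $r^*$ be the column rank function of $Z$. Every cotree has at least $\beta-r^*(J')$ edges outside $J'$. Averaging gives $|J\setminus J'|/3\ge\beta-r^*(J')$. By the second theorem, there are disjoint cotrees $T_1,T_2,T_3$.

**The moment bound.** Since $\theta<1$, it suffices to prove $\int V^{-1-\theta}dU\le C_\varepsilon^m$. Let $g_e$ be independent standard Gaussian vectors, with directions $\gamma_e$. The event that all $\|g_e\|\le1$ is independent of these directions and has probability $c_0^m$, for an absolute $c_0>0$. On this event $V(g)\le V(\gamma)$. So it suffices to bound $\mathbb EV(g)^{-1-\theta}$.

Let $Q(g)$ be the minor of $M(g)$ on the columns $T_1\cup T_2\cup T_3$. It is linear in each $g_e$ on which it depends. It equals $\pm1$ when $g_e$ is the $i$th standard basis vector for all $e\in T_i$, $i=1,2,3$. By Cauchy–Binet, $V\ge|Q|$, so $V>0$ almost everywhere.

For $\omega=(\omega^1,\dots,\omega^\beta)\in(\mathbb R^3)^\beta$, put $\omega_e=\sum_bZ_{be}\,\omega^b$ and $s_e=(1+\|\omega_e\|^2)^{1/2}$. Writing $V^{-1}$ as a Gaussian integral gives
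$$V(g)^{-1-\theta}\le|Q(g)|^{-\theta}\int\prod_e\exp\big(-\tfrac12\langle\omega_e,g_e\rangle^2\big)\,d\omega .$$

Fix $\omega$. The exponential factor turns the law of $g_e$ into $s_e^{-1}$ times a centered Gaussian law with covariance $(I+\omega_e\omega_e^T)^{-1}\succeq s_e^{-2}I$. Since $\theta\le1-\varepsilon$, this Gaussian law satisfies
$$\mathbb E|\langle a,g_e\rangle|^{-\theta}\le C_\varepsilon\,s_e^\theta\,|a_i|^{-\theta}\qquad\text{for all }a\in\mathbb R^3\text{ and }i=1,2,3 .$$
Integrate the vectors $g_e$ one at a time. For $e\in T_i$, this bound replaces $g_e$ in $Q$ by the $i$th basis vector. At the end $|Q|=1$, and therefore
$$\mathbb EV(g)^{-1-\theta}\le C_\varepsilon^m\int\prod_es_e^{-(1-\theta)}\,d\omega .$$

Put $\tau=(1-\theta)m/\beta$, so that $\tau\ge3+3\varepsilon$. The integrand equals $\prod_T\big(\prod_{e\in T}s_e^{-\tau}\big)^{\pi_T}$. For each cotree $T$, the map $\omega\mapsto(\omega_e)_{e\in T}$ preserves volume. We apply Hölder's inequality over the bases, as in the finiteness criterion for the rank-one Brascamp–Lieb inequality [19]. It bounds the integral by
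$$\Big(\int_{\mathbb R^3}(1+\|w\|^2)^{-(3+3\varepsilon)/2}\,dw\Big)^\beta .$$
The inner integral is finite. This proves the second part of (7).

**Domination.** Both sides of the first part of (7) define finite Borel measures on $(S^2)^J$. So we may assume that $h$ is continuous. Denote the left side by $\mathcal I(c)$. By Fatou's lemma, $\mathcal I$ is lower semicontinuous. It therefore suffices to bound its average over every ball $\mathcal B\subset\mathbb R^{3\beta}$.

The map $(x,c)\mapsto\Delta$ preserves volume. In polar coordinates $\Delta_e=\lambda_e\gamma_e$, we obtain
$$\int_{\mathcal B}\mathcal I(c)\,dc\le(36\pi K^2)^m\int h(\gamma)\,\operatorname{vol}\{\lambda\in[0,3K]^m:M(\gamma)\lambda\in\mathcal B\}\,dU(\gamma).$$
On this cube, Lebesgue measure is at most $(3K\sqrt{2\pi e})^m$ times the law $N(0,9K^2I_m)$. Under that law, $M(\gamma)\lambda$ has density at most $1/V(\gamma)$. Hence
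$$\int_{\mathcal B}\mathcal I(c)\,dc\le\operatorname{vol}(\mathcal B)\int hL\,dU,$$
with $C_0=108\pi\sqrt{2\pi e}$. This proves the first part of (7). ∎
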